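# DIVIDING WITHOUT MERGING IN LARGE-SCALE EDUCATIONAL ASSESSMENT: COMMUNICATION-FREE SAMPLING OF THE JOINT ABILITY POSTERIOR IN REGULAR IRT MODELS

Claude

*Autonomous unpublished manuscript*

Divide-and-conquer algorithms for item response theory merge subset posteriors of the item parameters. Large-scale assessments also need draws of the abilities, and this paper shows that those draws need no merging. Throughout, the test is fixed, the model is regular on a compact parameter set, and subset posteriors are sampled exactly. Split $n$ examinees at random into $K$ subsets of size $s$, fit the model separately in each, stack the ability draws, and discard the subset labels. If $K=o(\sqrt n)$, the joint law of all $n$ draws approaches the full data posterior in total variation. For nondegenerate two-parameter logistic models with normal or bounded continuous abilities and $s\to\infty$, this range is sharp, and raising the subset likelihood to the customary power $K\ge2$ destroys the conclusion. In the logistic models, a corrected sampler succeeds without communication once $s\ge C\log n$ for bounded abilities, or $s/\log^2n\to\infty$ for normal abilities. It is not claimed to be fast. In the unidimensional model, no communication-free procedure with a data-independent partition succeeds across parameter values when $s=o(\log n)$.

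Key words: large-scale testing, item response theory, divide-and-conquer strategy, plausible values, permutation mixtures.

Assessments such as PISA, TIMSS and NAEP release *plausible values*, which are posterior draws of each examinee's ability (Mislevy, 1991). Secondary analysts treat them as multiple imputations (Rubin, 1987) and compute means, percentiles and regressions from them. The testing agency cannot know in advance which analyses will be run. A distributed algorithm should therefore reproduce the joint posterior of all the abilities, in a metric that controls every statistic. Total variation is such a metric.

Three lines of work address distributed Bayesian computation. The first merges subset posteriors of a shared parameter. Merging may use averages (Scott et al., 2016), density products (Neiswanger et al., 2014), or fusion (Chan et al., 2023; Pagani et al., 2026). It may also use barycenters or recentering, after each subset likelihood has been raised to the power $K$ (Li et al., 2017; Srivastava et al., 2018; Xue & Liang, 2019), a device due to Minsker et al. (2014). The guarantees in these papers concern the shared parameter. The second line distributes data augmentation itself and communicates throughout the run (Zhou et al., 2021). The third imputes separately at each site. It appears as a baseline in Chang et al. (2020), but I know of no result comparing its joint law with the full data posterior.

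Xu et al. (2024) brought the first line to item response theory (IRT), and Jewsbury et al. (2026) developed a related method for evolving item banks. Under a location-scatter assumption and with $K=o(\sqrt n)$, Xu et al. bound a Wasserstein error for the item parameters. Their ability draws are never merged, yet their simulations show accurate ability estimates. They also identify the choice of subset size as a central difficulty. This raises two questions. What law do unmerged ability draws have? How small can the subsets be?

One might expect a negative answer to the first question. Each examinee is scored with item parameters whose error is $\sqrt K$ times that of the full analysis, and total variation accumulates errors over all $n$ examinees. This paper shows that a random partition averages those errors. Once the labels are discarded, abilities drawn under $K$ different calibrations look as if they had all been drawn under the average calibration. For regular models of fixed dimension and $K=o(\sqrt n)$, this recovers the whole posterior, with no location-scatter assumption. For the two-parameter logistic model with bounded abilities, the answer to the second question is of order $\log n$, if subsets are formed without looking at the data and do not communicate.

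The closest mathematical work concerns permutation mixtures (Tang & Polyanskiy, 2023; Han & Niles-Weed, 2024). It shows that randomly permuting a fixed list of distributions gives nearly independent coordinates. Here the distributions are fitted to the observed responses, so the responses carry information about the permutation. Theorem 1 controls that information. Liu et al. (2014) used total variation to compare chained-equation imputation with Bayesian imputation. The $\sqrt n$ limit on the number of subsets is familiar for averaged point estimators (Zhang et al., 2013).

Section 1 introduces the models, and Section 2 describes two algorithms. Section 3 states the assumptions and results. Section 4 discusses their limits. All proofs are in the Appendix.

## 1. Models

### 1.1. Two-Parameter Logistic Models

An examinee with ability $\theta\in\mathbb R^Q$ gives the response pattern $y\in\{0,1\}^J$ with probability

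$$f_\eta(y,\theta)=\prod_{j=1}^J\sigma(a_j^T\theta-b_j)^{y_j}\{1-\sigma(a_j^T\theta-b_j)\}^{1-y_j},\qquad \sigma(x)=\frac1{1+e^{-x}}.\tag{1}$$

The vector $\eta\in\mathcal E\subset\mathbb R^d$ collects the $a_{jq}$ and $b_j$ not fixed by identification constraints. Abilities have a fixed prior distribution $\nu$. This is the multidimensional two-parameter logistic model. The case $Q=1$ is the 2PL model in slope-intercept form.

### 1.2. General Latent Variable Models

Theorems 1 and 2 allow any positive function $f_\eta(y,\theta)$ on standard Borel spaces. The record $y$ may then include a booklet indicator and continuous covariates. Put

$$\ell(y,\eta)=\log\int f_\eta(y,\theta)\,\nu(d\theta),\qquad p_\eta(\theta\mid y)=f_\eta(y,\theta)e^{-\ell(y,\eta)}.$$

Given records $\mathbf y=(y_1,\dots,y_n)$ and a prior density $\pi$, the full data posterior is

$$\Pi_n(d\eta,d\boldsymbol\theta)\propto\pi(\eta)e^{\sum_i\ell(y_i,\eta)}\,d\eta\prod_{i=1}^np_\eta(\theta_i\mid y_i)\,\nu(d\theta_i).$$

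The error of an algorithm that outputs $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ is

$$\delta_n=E\,\mathrm{TV}\{\mathcal L(\boldsymbol\theta\mid\mathbf y),\ \Pi_n(\boldsymbol\theta\in\cdot)\}.\tag{2}$$

Here $\mathcal L$ denotes a law, and TV is the largest difference between the probabilities of an event. The law $\mathcal L(\boldsymbol\theta\mid\mathbf y)$ averages over all randomness in the algorithm, including the partition. Equivalently, $\delta_n$ is the total variation distance between the two joint laws of $(\mathbf y,\boldsymbol\theta)$.

## 2. Divide-and-Conquer Algorithms Without a Merging Stage

### 2.1. Preliminaries

Write KL and $\chi^2$ for the usual divergences, $W_2$ for the Wasserstein distance, and $|\cdot|$ for the Euclidean norm of a vector or array. Besides Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the proofs use three known facts.

**(F1)** (Bolley & Villani, 2005.) For probability vectors $w,v$ and numbers $\phi_k\ge0$,

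$$\Big(\sum_k\phi_k|w_k-v_k|\Big)^2\le2\Big(1+\log\sum_kv_ke^{\phi_k^2}\Big)\mathrm{KL}(w\Vert v).$$

**(F2)** (Talagrand, 1996; Bobkov & Ledoux, 2000.) Let $\varphi$ be a normal law with precision matrix at least $\kappa I$, possibly conditioned on a convex set. For a density $\lambda$ on its support,

$$W_2^2(\lambda,\varphi)\le\frac2\kappa\mathrm{KL}(\lambda\Vert\varphi),\qquad\mathrm{KL}(\lambda\Vert\varphi)\le\frac1{2\kappa}\int\Big|\nabla\log\frac\lambda\varphi\Big|^2d\lambda.$$

The second inequality is used for $\lambda$ positive and $C^1$ on that support.

**(F3)** Consider a finite population of vectors in a Hilbert space. The mean of $m$ draws without replacement has variance at most $1/m$ times the population variance.

### 2.2. Implementation of the Stacking Algorithm

**Algorithm 1** has a power $\gamma\ge1$ and three stages.

*Stage 1: Random Partition.* Let $n=Ks$. Draw labels $L=(L_1,\dots,L_n)$ uniformly among the sequences that use each of $1,\dots,K$ exactly $s$ times. Put $B_k=\{i:L_i=k\}$.

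*Stage 2: Parallel Sampling.* Independently in each subset, draw $\eta_k$ from the density proportional to

$$\pi(\eta)\exp\Big\{\gamma\sum_{i\in B_k}\ell(y_i,\eta)\Big\}.\tag{3}$$

Then draw $\theta_i\sim p_{\eta_k}(\cdot\mid y_i)$ independently for $i\in B_k$.

*Stage 3: Stacking.* Attach $\theta_i$ to record $i$ and discard $L$. If item parameters are wanted, also report $\bar\eta=K^{-1}\sum_k\eta_k$, as in equally weighted consensus Monte Carlo.

**Remark 1.** For $\gamma=1$, Stage 2 is one draw from an ordinary Bayesian analysis of the subset. For $\gamma=K$, (3) is the target of Xu et al. (2024), read as a powered marginal likelihood. Their Gibbs sweep applies the power only in the item updates, and no claim is made here about its stationary law. If each subset's output is within expected total variation $\epsilon$ of Stage 2, the upper bounds on total variation below increase by at most $K\epsilon$.

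### 2.3. A Corrected Algorithm for Small Subsets

In small subsets, a bias of order $1/s$ in the law of each ability becomes visible. The next algorithm removes it in model (1). It estimates a Taylor series term by term from independent batches. That idea goes back to Halmos (1946), and Koltchinskii and Li (2023) use it for smooth functionals. Nacu and Peres (2005) relate analyticity to exponentially accurate simulation in a similar spirit.

If $\nu$ has bounded support, fix $T\ge1$ with $|\theta|\le T$ on that support. If $\nu=N(0,I)$, put $T=(8\log n)^{1/2}$ and run the algorithm with $\nu$ conditioned on $|\theta|\le T$. The error (2) still refers to the original posterior.

For a vector $\mu$ of pattern frequencies, let $\eta(\mu)$ maximize $\sum_z\mu(z)\ell(z,\eta)$ over $\mathcal E$. Call $\mu$ *regular* if the maximizer is unique and interior, with a nonsingular Hessian. Near a regular $\mu$, the map

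$$F_y(\mu)=p_{\eta(\mu)}(\cdot\mid y)$$

is analytic. Write $F_y^{(r)}$ for its $r$th derivative. Put $R=\lceil\log_2n\rceil$ and $m=\lfloor(s-1)/2\rfloor$, and suppose $m\ge R$.

**Algorithm 2.** Partition as in Stage 1. In subset $k$, draw $\eta_k$ and $\eta_k'$ independently from (3) with $\gamma=1$. For each $i\in B_k$, write $y=y_i$ and carry out the following steps with fresh randomness. Then stack the abilities and discard $L$.

1. Order the other $s-1$ members of $B_k$ at random. Let $\hat\mu_0$ be the pattern frequencies of the first $m$.
2. For each $r=1,\dots,R$, form $r$ disjoint batches of size $\lfloor m/r\rfloor$ from the next $m$. Call their frequencies $\hat\mu_{r1},\dots,\hat\mu_{rr}$.
3. If $\hat\mu_0$ is regular, form
$$\tilde q_i=\sum_{r=0}^R\frac1{r!}F_y^{(r)}(\hat\mu_0)[\hat\mu_{r1}-\hat\mu_0,\dots,\hat\mu_{rr}-\hat\mu_0]+\frac{p_{\eta_k}(\cdot\mid y)-p_{\eta_k'}(\cdot\mid y)}{\sqrt2}.\tag{4}$$
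4. If $\tilde q_i$ is defined and $1/2\le\tilde q_i/p_{\eta_k}(\cdot\mid y)\le2$ on $|\theta|\le T$, put $q_i=\tilde q_i$. Otherwise put $q_i=p_{\eta_k}(\cdot\mid y)$. Draw $\theta_i\sim q_i$.

Since $\int F_y(\mu)\,d\nu\equiv1$, the function (4) integrates to one. Its sum is nearly unbiased. Its last term has mean zero and supplies the posterior uncertainty about the items.

**Remark 2.** After either algorithm, one may draw $\eta$ from its full conditional given $(\mathbf y,\boldsymbol\theta)$. The pair $(\eta,\boldsymbol\theta)$ then has expected total variation distance exactly $\delta_n$ from $\Pi_n$. In model (1), with a prior that factorizes over items, this step consists of $J$ separate Bayesian logistic regressions.

## 3. Theoretical Properties

### 3.1. Assumptions

**Assumption 1.** (Sampling) The records are i.i.d. with law $P$ and are independent of $L$.

**Assumption 2.** (Prior) The set $\mathcal E$ is compact and convex. The density $\pi$ is positive and $C^1$ on $\mathcal E$.

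**Assumption 3.** (Regular likelihood) The functions $\ell(y,\cdot)$ are bounded in $C^3(\mathcal E)$, uniformly in $y$. The function $E\ell(y,\cdot)$ has a unique maximizer $\eta_0$. This point is interior, and $H=-E\nabla^2\ell(y,\eta_0)$ is positive definite.

**Assumption 4.** (Smooth ability posteriors) The density $p_\eta(\theta\mid y)$ is $C^3$ in $\eta$. For some $A<\infty$ and all $y,\eta,\eta'$,

$$\int\frac{|\nabla^jp_{\eta'}(\theta\mid y)|^2}{p_\eta(\theta\mid y)}\,\nu(d\theta)\le A,\qquad j=1,2,3.$$

**Assumption 5.** (Logistic model) The model is (1), and $\nu$ either is $N(0,I)$ or has bounded support.

Assumption 3 corresponds to the regularity and identifiability conditions of Xu et al. (2024). The law $P$ need not belong to the model.

Assumptions 2 and 5 imply Assumption 4 and the smoothness part of Assumption 3. Indeed, the marginal pattern probabilities are bounded below on $\mathcal E$, which gives $p_\eta\ge ce^{-C|\theta|}$ and $|\nabla^jp_\eta|\le Ce^{C|\theta|}$. The same bounds hold with booklet designs, and with a normal latent regression that has bounded covariates and fixed residual covariance.

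Constants $c,C>0$ may depend on the model, the prior and $P$. They never depend on $n$, $K$, $s$ or $\gamma$.

### 3.2. Statistical Error of Stacking

The first result explains why no merging is needed. It holds for any rule of local calibration, Bayesian or not.

**Theorem 1.** *Let Assumptions 1 and 4 hold, with $\mathcal E$ convex. In Algorithm 1, replace (3) by any randomized rule with values in $\mathcal E$, applied independently to each subset's records. Put $\zeta=(\eta_1,\dots,\eta_K)$ and*

$$\mathcal I_k=\mathrm{KL}\{\mathcal L(y_{B_k}\mid\eta_k)\Vert P^{\otimes s}\}.$$

*Let $\tau>0$ be any function of $\zeta$ with $K^{-1}\sum_k\exp(2|\eta_k-\bar\eta|^2/\tau^2)\le2$. Then*

$$E\Big[\mathrm{KL}\Big\{\mathcal L(\boldsymbol\theta\mid\mathbf y,\zeta)\,\Big\Vert\bigotimes_{i=1}^np_{\bar\eta}(\cdot\mid y_i)\Big\}\,\Big|\,\zeta\Big]\le17A\Big\{n\tau^4+\tau^2\sum_k\mathcal I_k+\tau^2\log^2(en)\Big\}.$$

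The quantity $\tau$ measures how much the local calibrations disagree. The quantity $\mathcal I_k$ measures how much calibration $k$ reveals about its own examinees. In regular models, $\tau^2$ is of order $1/s$ and $\mathcal I_k$ is of order one. If the labels were known, the divergence would typically be of order $n\tau^2$, that is, of order $K$. Discarding them gains a factor of about $s$.

**Theorem 2.** *Under Assumptions 1–4, Algorithm 1 satisfies*

$$E\,\mathrm{TV}\{\mathcal L(\bar\eta,\boldsymbol\theta\mid\mathbf y),\Pi_n\}\le C\Big(\frac{K+\log^2n}{s}\Big)^{1/2}+C(\gamma-1).$$

*In particular, the left side and $\delta_n$ tend to zero if $\gamma=1$ and $K=o(\sqrt n)$.*

**Corollary 1.** *Fix $M$. Under Assumptions 1–4, repeat Stage 2 independently $M$ times on the same partition. Then the bound of Theorem 2 holds for the joint law of the $M$ outputs and $\Pi_n^{\otimes M}$, with $C$ depending on $M$.*

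Thus every analysis of the records and $M$ sets of plausible values has the same distribution as under full data imputation, up to this error. For example, intervals formed by Rubin's rules have the same limiting coverage, whatever that coverage is.

Both conditions in Theorem 2 are necessary.

**Theorem 3.** *Let Assumptions 1–3 and 5 hold. Suppose $\nu$ has a positive Lebesgue density on some ball, every $a_j$ is nonzero at $\eta_0$, and at least one discrimination is free. Let $s\to\infty$ and $\gamma=\gamma_n\ge1$. For Algorithm 1,*

$$\delta_n\to0\quad\text{if and only if}\quad\gamma_n\to1\ \text{ and }\ K=o(\sqrt n).$$

*If $\gamma_n\to1$ and $K/\sqrt n\to\infty$, then $\delta_n\to1$.*

Stacking already divides the variance of the item parameters by $K$. The power $\gamma=K$ divides it a second time, so the plausible values understate the uncertainty.

### 3.3. The Smallest Possible Subsets

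The barrier at $K\asymp\sqrt n$ can be passed without any communication.

**Theorem 4.** *Let Assumptions 1–3 and 5 hold. There is a constant $C_*$ such that, for all large $n$ and all $s\ge C_*T^2\log n$, Algorithm 2 satisfies*

$$\delta_n\le CT^2/\sqrt s.$$

*Thus $\delta_n\to0$ for bounded abilities when $s$ is at least a sufficiently large multiple of $\log n$, and for normal abilities when $s/\log^2n\to\infty$.*

For the converse, call a procedure *communication-free with subset size $s$* if it has the following form. A shared random seed, independent of the data, determines a partition into subsets of at most $s$ examinees. Each subset produces its members' abilities from its own records, the seed, and private randomness. Its computation is unrestricted.

**Theorem 5.** *Consider the 2PL model with all item parameters free, under Assumptions 2 and 5. Let $\nu$ have mean zero and positive variance. Fix $(a,b)$ with $a_1\ne0$, and let $P_t$ be the response law at the parameter $(ta,b)$. Let $0<t_1<t_2$, and suppose that for each $t\in[t_1,t_2]$ Assumption 3 holds with $P=P_t$ and $\eta_0=(ta,b)$. Write $\delta_n(t)$ for the error (2) under i.i.d. sampling from $P_t$. Every communication-free procedure with subset size $s$ satisfies*

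$$\frac1{t_2-t_1}\int_{t_1}^{t_2}\delta_n(t)\,dt\ge1-\frac{Cs}{\log n}-o(1).$$

*Neither $C$ nor the $o(1)$ term depends on $s$ or on the procedure.*

For the regular 2PL model with bounded abilities, Theorems 4 and 5 match. The smallest workable subset size is of order $\log n$, so the largest workable number of subsets is of order $n/\log n$.

## 4. Discussion

For a regular model of fixed dimension and $K=o(\sqrt n)$, ordinary Bayesian analyses of random subsets already produce the right joint law of plausible values. The likelihood should not be powered, and the abilities need not be merged. In the logistic models, a local correction extends this to subsets of logarithmic size for bounded abilities and polylogarithmic size for normal abilities.

The results have several limits.

1. The partition must be random, and the analysis must not use the labels. A split by country or school is not covered.
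2. The test is fixed. The constants may grow quickly with $J$, and no numerical study is offered of the sample sizes at which the bounds become small.
3. The theory assumes exact subset draws and does not address mixing times.
4. Algorithm 2 uses derivatives of order $\log n$. It shows what is possible with small subsets, whereas Algorithm 1 is the practical proposal.
5. For normal abilities, a gap remains between the necessary size $\log n$ and the sufficient size, just above $\log^2n$.

## Appendix: Proofs

Write $p_0=p_{\eta_0}$. The symbol $O_2(x)$ denotes a random quantity whose norm has root mean square at most $Cx$.

### A.1. Proof of Theorem 1

Given $L$, the subsets' records are i.i.d. samples from $P$. Hence $\zeta$ is independent of $L$. All expectations in this proof are conditional on $\zeta$. Put $e_k=\eta_k-\bar\eta$. The condition on $\tau$ gives

$$\frac1K\sum_k|e_k|^2\le\frac{\tau^2}2,\qquad\frac1K\sum_k|e_k|^4\le\frac{\tau^4}2,\qquad\max_k|e_k|^2\le\frac{\tau^2}2\log(2K).$$

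Define

$$w_{ik}=\Pr(L_i=k\mid\mathbf y,\zeta,L_{<i}),\qquad v_{ik}=\Pr(L_i=k\mid L_{<i}).$$

Given $(\mathbf y,\zeta,L_{<i},\theta_{<i})$, the density of $\theta_i$ is $\sum_kw_{ik}p_{\eta_k}(\cdot\mid y_i)$. By the chain rule and convexity, the left side of the theorem is at most

$$\sum_iE\,\chi^2\Big\{\sum_kw_{ik}p_{\eta_k}(\cdot\mid y_i)\,\Big\Vert\,p_{\bar\eta}(\cdot\mid y_i)\Big\}.$$

Expand $p_{\eta_k}$ to first order around $\bar\eta$. By Assumption 4, the remainder has norm at most $\sqrt A|e_k|^2/2$ in $L^2(\nu/p_{\bar\eta})$. So the $i$th divergence is at most

$$\frac A2\sum_kw_{ik}|e_k|^4+4A\Big|\sum_kv_{ik}e_k\Big|^2+4A\Big|\sum_k(w_{ik}-v_{ik})e_k\Big|^2.\tag{5}$$

Since $Ew_{ik}=1/K$, the first terms contribute at most $An\tau^4/4$ in total.

The vector $v_i$ gives the frequencies of the remaining $n-i+1$ labels, which are a sample without replacement. By (F3), the second terms contribute at most $2A\tau^2\log(en)$.

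For the third terms, put $M_i=\sum_kv_{ik}\exp(|e_k|^2/\tau^2)$. Its mean is at most $\sqrt2$, and by (F3) its variance is at most $2/(n-i+1)$. Thus $\Pr(M_i>3)\le1/(n-i+1)$. By (F1),

$$\Big|\sum_k(w_{ik}-v_{ik})e_k\Big|^2\le2(1+\log3)\tau^2\,\mathrm{KL}(w_i\Vert v_i)+2\tau^2\log(2K)\,1\{M_i>3\}.$$

By the chain rule, $\sum_iE\,\mathrm{KL}(w_i\Vert v_i)$ is the mutual information of $L$ and $\mathbf y$ at the given value of $\zeta$. This equals $E\,\mathrm{KL}\{\mathcal L(\mathbf y\mid L,\zeta)\Vert\mathcal L(\mathbf y\mid\zeta)\}$. Replacing the second argument by another law that does not depend on $L$ can only increase it. Therefore

$$\sum_iE\,\mathrm{KL}(w_i\Vert v_i)\le E\,\mathrm{KL}\{\mathcal L(\mathbf y\mid L,\zeta)\Vert P^{\otimes n}\}=\sum_k\mathcal I_k.$$

The equality holds because the subsets remain independent given $(L,\zeta)$. The third terms of (5) thus contribute at most $17A\tau^2\sum_k\mathcal I_k+8A\tau^2\log^2(en)$. Adding the three contributions proves the theorem. ∎

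### A.2. One Subset Posterior

The next lemma is a quantitative form of the Bernstein–von Mises theorem. For a draw from (3), put

$$u_k=\sqrt s(\eta_k-\eta_0),\qquad\Delta_k=H^{-1}s^{-1/2}\sum_{i\in B_k}\nabla\ell(y_i,\eta_0).$$

Note that $E\Delta_k=0$, and that $\Delta=K^{-1/2}\sum_k\Delta_k$ depends on $\mathbf y$ but not on $L$. Let $\lambda_k$ be the density of $u_k$ given the subset's records.

**Lemma 1.** *Under Assumptions 1–3, the following hold for all $s\ge1$ and $\gamma\ge1$.*

(a) $Ee^{c|u_k|^2}\le C$.

(b) $E\,\mathrm{KL}\{\lambda_k\Vert N(\Delta_k,H^{-1}/\gamma)\}\le C\gamma/s$.

(c) *There is a coupling with $u_k=\Delta_k+Z_k+O_2(s^{-1/2})$, where $Z_k\sim N(0,H^{-1}/\gamma)$ is independent of the records.*

(d) *If $\gamma\le2$, then $E\mathcal I_k^2\le C$.*

*Proof.* Let

$$G=1+\max_{j=1,2}\sup_\eta\Big|s^{-1/2}\sum_{i\in B_k}\{\nabla^j\ell(y_i,\eta)-E\nabla^j\ell(y,\eta)\}\Big|.$$

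The summands are bounded and Lipschitz in $\eta$. Dudley's entropy bound and the bounded differences inequality give $Ee^{cG^2}\le C$.

The set $\mathcal U=\sqrt s(\mathcal E-\eta_0)$ contains a centered ball of radius $r_0\sqrt s$, for a fixed $r_0\in(0,1]$. On $\mathcal U$ put

$$h(u)=\sum_{i\in B_k}\{\ell(y_i,\eta_0+u/\sqrt s)-\ell(y_i,\eta_0)\}.$$

Assumption 3 and compactness give

$$-C|u|^2-G|u|\le h(u)\le-c_0|u|^2+G|u|.$$

Bound the normalizing constant from below by integrating over $|u|\le r_0/(\gamma G)$. This gives

$$\lambda_k(u)\le C(\gamma G)^de^{\gamma h(u)}.\tag{6}$$

(a) For $|u|\ge1+2G/c_0$, the right side of (6) is at most $CG^de^{-c_0|u|^2/4}$, uniformly in $\gamma$. Hence $\int e^{c|u|^2}\lambda_k\le e^{c(1+2G/c_0)^2}+CG^d$. This has bounded mean for small $c$.

(b) Let $\varphi=N(\Delta_k,H^{-1}/\gamma)$, and let $\varphi_{\mathcal U}$ be $\varphi$ conditioned on $\mathcal U$. A Taylor expansion of $\nabla h$ gives

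$$|\nabla\log(\lambda_k/\varphi_{\mathcal U})|\le C\gamma s^{-1/2}(G^2+|u|^2).$$

By (F2) and (a), $E\,\mathrm{KL}(\lambda_k\Vert\varphi_{\mathcal U})\le C\gamma/s$. Passing from $\varphi_{\mathcal U}$ to $\varphi$ adds $-\log\varphi(\mathcal U)$.

If $|\Delta_k|\le r_0\sqrt s/2$, then $\varphi(\mathcal U)\ge\max(c,1-C/s)$, so the added term is at most $C/s$. Otherwise, shifting the mean and using the symmetry of the ball gives $\varphi(\mathcal U)\ge c\exp(-C\gamma|\Delta_k|^2)$. The added term is then at most $C\gamma|\Delta_k|^4/s$. Taking expectations proves (b).

(c) Apply the first inequality of (F2) to (b), and couple conditionally on the records.

(d) Let $\bar\lambda=E\lambda_k$, and let $\phi$ be the standard normal density. Then

$$0\le\mathcal I_k=E\{\log(\lambda_k/\phi)(u_k)+\log(\phi/\bar\lambda)(u_k)\mid u_k\}.$$

By (6), the first logarithm is at most $C(G^2+|u_k|^2)$. The second exceeds $t$ with probability at most $e^{-t}$, because $E(\phi/\bar\lambda)(u_k)\le1$. Jensen's inequality, applied to the positive parts, proves (d). ∎

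With $s=n$ and $\gamma=1$, the lemma also describes the full data posterior.

### A.3. Proofs of Theorem 2 and Corollary 1

The bound is trivial for $\gamma>2$, so assume $\gamma\le2$. With $c$ from Lemma 1(a), put $N=K^{-1}\sum_ke^{c|u_k|^2}$. Let $\bar u$ be the mean of the $u_k$. Since $s|\eta_k-\bar\eta|^2\le2|u_k|^2+2|\bar u|^2$, Jensen's inequality gives

$$\frac1K\sum_ke^{cs|\eta_k-\bar\eta|^2/4}\le\Big(\frac1K\sum_ke^{c|u_k|^2/2}\Big)^2\le N.$$

By Jensen's inequality again, $\tau^2=8(1+\log_2N)/(cs)$ is admissible in Theorem 1. Since $EN\le C$, it satisfies $E\tau^4\le C/s^2$. Lemma 1(d) and the Cauchy–Schwarz inequality give $E(\tau^2\mathcal I_k)\le C/s$. The expected divergence in Theorem 1 is therefore at most $C(K+\log^2n)/s$.

By Pinsker's inequality, the abilities may now be replaced by independent draws from $p_{\bar\eta}(\cdot\mid y_i)$, at a cost within the stated bound. The full posterior uses this same conditional law. It remains to compare $\mathcal L(\bar\eta\mid\mathbf y)$ with the posterior of $\eta$.

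Given $(\mathbf y,L)$, the $u_k$ are independent, and $\sqrt n(\bar\eta-\eta_0)=K^{-1/2}\sum_ku_k$. By Lemma 1(b) and data processing, the expected divergence of this variable's conditional law from $N(\Delta,H^{-1}/\gamma)$ is at most $CK/s$. That normal law does not depend on $L$, so the bound survives averaging over $L$.

The law $N(\Delta,H^{-1}/\gamma)$ is within total variation $C(\gamma-1)$ of $N(\Delta,H^{-1})$. By Lemma 1(b) with $s=n$, the latter is within expected total variation $Cn^{-1/2}$ of the posterior of $\sqrt n(\eta-\eta_0)$. This proves Theorem 2.

For Corollary 1, apply Theorem 2 to the function $\prod_{l=1}^Mf_{\eta^{(l)}}(y,\theta^{(l)})$, with priors $\pi^{\otimes M}$ and $\nu^{\otimes M}$. Assumptions 1–3 carry over directly. Assumption 4 carries over by the product rule, because its bound for $j=1$ and the compactness of $\mathcal E$ also give a bound for $j=0$. ∎

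### A.4. Proof of Theorem 3

Sufficiency follows from Theorem 2.

*Step 1: Moments of a statistic.* Let $g(y,\theta)$ be bounded, and put $\bar g(y,\eta)=\int g\,p_\eta\,d\nu$. By Assumption 4, $\bar g$ has three bounded derivatives in $\eta$. Suppose $\bar g(y,\eta_0)=0$ for all $y$. Define

$$U=n^{-1/2}\sum_ig(y_i,\theta_i)=K^{-1/2}\sum_kU_k,\qquad U_k=s^{-1/2}\sum_{i\in B_k}g(y_i,\theta_i).$$

The $U_k$ are i.i.d. Given the subset's records and $\eta_k$, the terms of $U_k$ are independent and bounded. Its conditional mean is $S_k=s^{-1/2}\sum_{i\in B_k}\bar g(y_i,\eta_k)$, and $|S_k|\le C|u_k|$. Hence $EU_k^4\le C$, and $U$ has a bounded fourth central moment.

Put $\beta=E\nabla\bar g(y,\eta_0)$ and $V=\mathrm{Cov}(\Delta_k)$. A Taylor expansion gives $S_k=\beta^Tu_k+O_2(s^{-1/2})$. By Lemma 1(c),

$$\mathrm{Var}\,U=E\!\int g^2p_0\,d\nu+\beta^T(V+H^{-1}/\gamma)\beta+o(1).\tag{7}$$

Suppose in addition that $\nabla\bar g(y,\eta_0)=0$ for all $y$ and that $\gamma\to1$. Put $W=V+H^{-1}$ and $\kappa=\mathrm{tr}\{W\,E\nabla^2\bar g(y,\eta_0)\}$. Expanding $S_k$ to second order gives

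$$EU=\sqrt{K/s}\,\{\kappa/2+o(1)\}.\tag{8}$$

The full posterior is the case $K=1$, $s=n$, $\gamma=1$ of (7) and (8).

*Step 2: Choice of $g$.* Fix a pattern $y^*$ with $P(y^*)>0$, and put $\psi(\theta)=\nabla\log p_\eta(\theta\mid y^*)$ at $\eta_0$. For this pattern,

$$\nabla p_0/p_0=\psi,\qquad\mathrm{tr}(W\nabla^2p_0)/p_0=\psi^TW\psi+\mathrm{tr}(W\nabla^2\log p_0).\tag{9}$$

Let $a_{jq}$ be free. Choose $x$ with $x_q\ne0$ and $a_l^Tx\ne0$ for every item $l$. Choose its sign so that $|y^*_j-\sigma(ta_j^Tx-b_j)|\to1$ as $t\to\infty$.

Along the ray $\theta=tx$, we have $|\psi|\asymp t$. Also $\nabla^2\log p_0$ stays bounded, because $t^2\sigma'(ta_l^Tx-b_l)\to0$. Since $W$ is positive definite, the second function in (9) grows like $t^2$. Thus $\psi$ is not constant, and the second function is not in the span of $1$ and the coordinates of $\psi$.

These functions are real analytic in $\theta$. Both statements therefore remain true on a ball $\mathcal B$ where $\nu$ has a positive density. Take $g=1\{y=y^*,\theta\in\mathcal B\}g^*(\theta)$, with one of two bounded choices of $g^*$, each a residual from orthogonal projection in $L^2(\mathcal B,\nu)$.

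- The residual of a suitable coordinate of $\nabla p_0$ after projection on $p_0$ gives $\bar g(\cdot,\eta_0)=0$ and $\beta\ne0$.
- The residual of $\mathrm{tr}(W\nabla^2p_0)$ after projection on $p_0$ and the coordinates of $\nabla p_0$ gives $\bar g(\cdot,\eta_0)=0$, $\nabla\bar g(\cdot,\eta_0)=0$ and $\kappa\ne0$.

*Step 3: Conclusion.* Suppose $\delta_n\to0$. Then the two laws of $U$ approach each other in total variation. Their fourth central moments are bounded, so the differences of their means and of their variances tend to zero. The first choice of $g$ and (7) force $\gamma\to1$. The second choice and (8) then force $K/s=K^2/n\to0$.

If instead $\gamma\to1$ and $K/s\to\infty$, the means in (8) separate while the variances stay bounded. Chebyshev's inequality gives $\delta_n\to1$. ∎

### A.5. Proof of Theorem 4

The following bound is of the kind studied by Tang and Polyanskiy (2023) and Han and Niles-Weed (2024). An elementary version suffices.

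**Lemma 2.** *Let densities $q_1,\dots,q_N$ have average $\bar q$, and suppose $q_j\ge\alpha\bar q$ for some $\alpha\in(0,1)$. Assign them to $N$ coordinates by a uniform permutation, and draw the coordinates independently. The divergence of the resulting law from $\bar q^{\otimes N}$ is at most $v/\{\alpha(1-\alpha)\}$, where $v=N^{-1}\sum_j\chi^2(q_j\Vert\bar q)$.*

*Proof.* Write $q_j=\alpha\bar q+(1-\alpha)q_j'$. Each coordinate independently uses the second component with probability $1-\alpha$. Condition on the set of coordinates that do, and let $N'$ be its size.

Apply the chain rule to these coordinates, revealing the earlier assignments as in A.1. By (F3), the $i$th contributes at most $v(1-\alpha)^{-2}/(N-i+1)$. The total is at most $v(1-\alpha)^{-2}N'/(N-N'+1)$. The identity $\binom Nl\frac l{N-l+1}=\binom N{l-1}$ gives $E\{N'/(N-N'+1)\}\le(1-\alpha)/\alpha$. Convexity completes the proof. ∎

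*Step 0: Normal abilities.* The truncated model's posterior is $\Pi_n$ conditioned on $\max_i|\theta_i|\le T$. Since $p_\eta\le C$, the excluded event has posterior probability at most $Cne^{-T^2/4}=C/n$. The truncated $\ell$ converges to the original in $C^3(\mathcal E)$. For large $n$, the truncated models therefore satisfy Assumptions 3 and 4 and Lemma 1 with uniform constants. From now on, $\ell$, $p_\eta$, $\eta_0$ and $H$ refer to the truncated model, and no constant depends on the truncation level.

For a pattern $y$ with $P(y)>0$, use the two norms

$$\|\phi\|=\sup_{|\theta|\le T}\frac{|\phi(\theta)|}{p_0(\theta\mid y)},\qquad|\phi|_y=\Big(\int\frac{\phi^2}{p_0(\cdot\mid y)}\,d\nu\Big)^{1/2}\le\|\phi\|.$$

For every $\eta\in\mathcal E$, we have $\|p_\eta\|\le Ce^{CT}\le Cn$. The same bound holds for the densities $q_i$ of examinees with this pattern.

*Step 1: Analytic bounds.* On $|\mathrm{Im}\,z|\le\pi/2$, both $|\sigma(z)|$ and $|1-\sigma(z)|$ are at most one. For complex $\eta$ with $|\eta-\eta_0|\le c/T$, it follows that $|\log(f_\eta/f_{\eta_0})|\le CT|\eta-\eta_0|$. For small $c$, therefore, $p_\eta$ is holomorphic on this ball, with

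$$\|p_\eta-p_0\|\le CT|\eta-\eta_0|.$$

On the same ball, $|\nabla^jf_\eta|\le C(1+|\theta|)^j$ for $j\le3$, and the marginal probabilities stay away from zero. So $\ell$ has three uniformly bounded derivatives there.

Let $\rho=c'/T$ with $c'$ small. For complex $\mu$ with $|\mu-P|\le3\rho$, the map

$$\eta\mapsto\eta+H^{-1}\sum_z\mu(z)\nabla\ell(z,\eta)$$

is a contraction of the ball. Its fixed point is holomorphic in $\mu$ and lies within $C|\mu-P|$ of $\eta_0$.

If $\mu$ is also a probability vector, any global maximizer $\eta$ of $\sum_z\mu(z)\ell(z,\cdot)$ satisfies $c_0|\eta-\eta_0|^2\le C|\mu-P||\eta-\eta_0|$. It is therefore this fixed point, and $\mu$ is regular.

Thus $F=F_y$ is holomorphic on $|\mu-P|\le3\rho$, with $\|F\|\le2$. Let $|\mu-P|\le\rho$. Cauchy's estimates, with $r^r\le e^rr!$ for the first bound, give

$$\frac{\|F^{(r)}(\mu)[h_1,\dots,h_r]\|}{r!}\le2\prod_{j=1}^r\frac{2|h_j|}\rho,\qquad\Big\|p_0-\sum_{r=0}^R\frac{F^{(r)}(\mu)[(P-\mu)^{\otimes r}]}{r!}\Big\|\le2^{1-R}\le\frac2n.\tag{10}$$

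*Step 2: The check in the algorithm almost always passes.* Condition on $L$ in Steps 2–4. Fix $i\in B_k$ and work on the event $y_i=y$. The ordered records of the other members are i.i.d. from $P$ and independent of $y_i$. Put

$$x_0=|\hat\mu_0-P|,\qquad x_r=r^{-1}\sum_j|\hat\mu_{rj}-\hat\mu_0|.$$

For $1\le r\le R$, we have $Ex_r\le C\sqrt{r/s}$, and one record changes $x_r$ by at most $C/s$. The bounded differences inequality gives

$$\Pr(x_r>C\sqrt{r/s}+t)\le e^{-cst^2},\qquad(Ex_r^{2r})^{1/(2r)}\le C\sqrt{r/s}.\tag{11}$$

The variable $x_0$ obeys the same bounds as $x_1$.

Fix a small $\epsilon>0$. Let $\mathcal G_i$ be the event that $x_0,\dots,x_R$, $|\eta_k-\eta_0|$ and $|\eta_k'-\eta_0|$ are all at most $\epsilon\rho$. By (11) and Lemma 1(a), $\Pr(\mathcal G_i^c)\le n^{-4}$ if $C_*$ is large enough.

When $x_0\le\rho$, (10) and the arithmetic-geometric mean inequality bound the $r$th term of (4) by $2(2x_r/\rho)^r$. On $\mathcal G_i$, both $\tilde q_i$ and $p_{\eta_k}$ are therefore within $C\epsilon$ of $p_0$ in the norm $\|\cdot\|$. For small $\epsilon$, it follows that $q_i=\tilde q_i$ on $\mathcal G_i$.

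By (11), on $\{x_0\le\rho\}$ the terms of (4) with $r\ge2$ have total root mean square norm at most

$$\sum_{r=2}^R2\big(CT\sqrt{r/s}\big)^r\le CT^2/s.\tag{12}$$

Here $C_*$ is taken large enough that $CT\sqrt{R/s}\le1/2$.

*Step 3: Bias.* Let $q_i^\circ=\tilde q_i$ if $x_0\le\rho$, and $q_i^\circ=p_0$ otherwise. The last term of (4) has mean zero given the records and the ordering. Given $(y_i,\hat\mu_0)$, the $r$ batches in the $r$th term are independent, with mean frequency $P$. Multilinearity and (10) give

$$\|E(q_i^\circ\mid y_i=y)-p_0\|\le2/n.$$

The functions $q_i$ and $q_i^\circ$ agree on $\mathcal G_i$, and both are $O_2(n)$. By the Cauchy–Schwarz inequality,

$$\|E\,1\{y_i=y\}(q_i-p_0)\|\le C/n.\tag{13}$$

*Step 4: Linearization.* Implicit differentiation gives

$$F^{(1)}(P)[\mu-P]=\nabla p_0^TH^{-1}\sum_z\mu(z)\nabla\ell(z,\eta_0).$$

By Cauchy's estimates, $\|\nabla p_0\|\le CT$, and the second derivatives of $F$ and $p_\eta$ are at most $CT^2$ within distance $\rho$ of $P$ and $\eta_0$. Combining these bounds with (11), (12) and Lemma 1(a),

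$$q_i-p_0=F^{(1)}(P)[\hat\mu_{11}-P]+\nabla p_0^T(\eta_k-\eta_k')/\sqrt2+O_2(T^2/s).$$

The event $\mathcal G_i^c$ contributes only $O_2(1/n)$ to the remainder.

Let $q_{ky}$ be the average of $q_i$ over the random ordering. It depends only on $y$, $\eta_k$, $\eta_k'$ and the subset's pattern counts $(n_{kz})_z$. This averaging replaces $\hat\mu_{11}$ by the subset's frequencies, up to $O(1/s)$.

Apply Lemma 1(c) to $\eta_k$ and $\eta_k'$, using conditionally independent couplings that depend on the records only through the counts. This gives $\sqrt{s/2}\,(\eta_k-\eta_k')=\tilde Z_k+O_2(s^{-1/2})$, where $\tilde Z_k\sim N(0,H^{-1})$ is independent of the records. Put $\xi_k=\Delta_k+\tilde Z_k$. On $\{y_i=y\}$,

$$q_{ky}-p_0=s^{-1/2}\nabla p_0^T\xi_k+O_2(T^2/s).\tag{14}$$

Multiply by $1\{y_i=y\}$ and sum over $i\in B_k$. Since $E|n_{ky}-sP(y)|^4\le Cs^2$, this gives

$$n_{ky}(q_{ky}-p_0)=\sqrt s\,P(y)\nabla p_0^T\xi_k+\varrho_k,\qquad\varrho_k=O_2(T^2).$$

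The $\varrho_k$ are i.i.d. Since $E\xi_k=0$, (13) gives $\|E\varrho_k\|\le C/K$. Their sum is therefore $O_2(T^2\sqrt K)$ in the Hilbert norm $|\cdot|_y$.

Put $n_y=\sum_kn_{ky}$ and $\bar q_y=\sum_kn_{ky}q_{ky}/n_y$. Let $\mathcal G$ be the event that $n_y\ge nP(y)/2$ for all $y$ and $|\eta_k-\eta_0|\le\epsilon\rho$ for all $k$. Then $\Pr(\mathcal G^c)\le C/n$. On $\mathcal G$, in the norm $|\cdot|_y$,

$$\sqrt n(\bar q_y-p_0)=\nabla p_0^T(\Delta+Z)+O_2(T^2/\sqrt s),\tag{15}$$

where $Z=K^{-1/2}\sum_k\tilde Z_k\sim N(0,H^{-1})$ is independent of $\mathbf y$.

*Step 5: Comparison with the full posterior.* By Lemma 1(c) with $s=n$, one can generate from $(\mathbf y,Z)$ and fresh randomness a full posterior draw $\eta^*$ such that $\sqrt n(\eta^*-\eta_0)=\Delta+Z+O_2(n^{-1/2})$. Assumption 4 and (15) then give

$$E\big[1_{\mathcal G}\,n\,|\bar q_y-p_{\eta^*}(\cdot\mid y)|_y^2\big]\le CT^4/s.\tag{16}$$

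Condition on $\mathbf y$, all counts $n_{ky}$, all $(\eta_k,\eta_k',\tilde Z_k)$, and $\eta^*$, but not on $L$. Within each response pattern, the labels are then uniformly permuted, independently across patterns. Given also the labels, the abilities are independent with densities $q_{L_i,y_i}$.

On $\mathcal G$, step 4 of the algorithm ensures $p_0/4\le q_{ky}\le4p_0$. Lemma 2 therefore applies to each pattern with $\alpha=1/16$ and

$$v\le\frac Cn\sum_kn_{ky}\|q_{ky}-p_0\|^2.$$

By (14), the expected divergence of the abilities from $\bigotimes_i\bar q_{y_i}$ on $\mathcal G$ is at most $CT^2/s$. By (16) and $\bar q_y\ge p_0/4$, the expected divergence of $\bigotimes_ip_{\eta^*}(\cdot\mid y_i)$ from the same product on $\mathcal G$ is at most $CT^4/s$.

Apply Pinsker's inequality to both bounds, and average conditionally on $\mathbf y$. The average of $\bigotimes_ip_{\eta^*}(\cdot\mid y_i)$ is the full posterior of $\boldsymbol\theta$. Hence $\delta_n\le CT^2/\sqrt s+C/n$, which proves the theorem. ∎

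### A.6. Proof of Theorem 5

Near zero discrimination, the response law changes like $t^2$, whereas the association between ability and response changes like $t$. A small subset cannot reproduce the second from the first. Analytic continuation carries this obstruction to $[t_1,t_2]$.

*Step 1: Reduction.* Let

$$X=\frac1n\sum_iy_{i1}1\{\theta_i>0\},\qquad\Psi(t)=\int_{\theta>0}\sigma(ta_1\theta-b_1)\,\nu(d\theta).$$

Under $P_t$ and the full posterior, the abilities are independent given $(\mathbf y,\eta)$. The conditional mean of $X$ is Lipschitz in $\eta$, and at $\eta_0$ it is an i.i.d. average with mean $\Psi(t)$. By Lemma 1(a), $X-\Psi(t)=O_P(n^{-1/2})$. So the event $|X-\Psi(t)|\le n^{-1/4}$ has probability tending to one, for each $t\in[t_1,t_2]$.

Now fix the seed of a communication-free procedure. The subsets' outputs are independent, so $X$ has variance at most $s/n$. Its mean has the form

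$$\Phi(t)=\sum_{z_1,\dots,z_s}\alpha(z_1,\dots,z_s)\prod_{i=1}^sP_t(z_i),\qquad0\le\alpha\le1.$$

This formula defines $\Phi$ for every real $t$. Put $D=\Phi-\Psi$. Let $\mathcal T$ be the set of $t\in[t_1,t_2]$ with $|D(t)|\le2n^{-1/4}$, and let $|\mathcal T|$ be its Lebesgue measure. For $t\notin\mathcal T$, Chebyshev's inequality gives the event above probability at most $s/\sqrt n$. It suffices to prove, for large $n$ and uniformly in the seed, that

$$|\mathcal T|\le Cs/\log n.\tag{17}$$

Integrating over $t$ and the seed then gives the theorem, by dominated convergence.

*Step 2: Analytic continuation.* There are $p\in(1,2)$ and $r_1\in(0,1]$ with the following properties. Put

$$\mathcal S=\{t\in\mathbb C:|t|\le r_1,\ |\arg t|\le\pi/(2p)\}.$$

The functions $P_t(y)$ and $\Psi(t)$ are bounded and holomorphic on a connected open set $\Omega$ containing $\mathcal S\setminus\{0\}$ and $[t_1,t_2]$. They are continuous on $\mathcal S$, where

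$$P_t(y)=P_0(y)+O(|t|^2).\tag{18}$$

To see this, write $P_t(y)=\int h_y(t\theta)\,\nu(d\theta)$, where $h_y(x)=f_{(a,b)}(y,x)$. If $\nu$ has bounded support, take $\Omega$ to be a thin horizontal strip, $p=3/2$, and $r_1$ small. Then (18) holds because $\nu$ has mean zero.

Suppose $\nu$ is normal. The function $\sigma$ is bounded on $\{|\mathrm{Im}\,z|\le\pi/2\}\cup\{|\mathrm{Re}\,z|\ge1\}$, and its derivatives are polynomials in $\sigma$. Hence $h_y$ and its first two derivatives are bounded on a double sector $|\arg(\pm x)|\le\epsilon_0$, for small $\epsilon_0$.

Rotate both half-lines of integration through an angle $-\vartheta$, with $|\vartheta|\le\pi/4-\epsilon_0/2$. The rotated integrals are bounded and holomorphic for $|\arg t-\vartheta|<\epsilon_0$. They agree on overlaps by Cauchy's theorem. This extends $P_t$ and $\Psi$ to $\Omega=\{|\arg t|<\pi/4+\epsilon_0/2\}$, and one may take $\pi/(2p)=\pi/4+\epsilon_0/4$. The rotated Gaussian weight has integral one, first moment zero, and bounded absolute moments. Taylor's theorem gives (18) and continuity at zero.

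Consequently,

$$|D(t)|\le e^{Cs}\ \text{ on }\Omega,\qquad|D(t)|\le Ce^{Cs|t|^2}\ \text{ on }\mathcal S.\tag{19}$$

*Step 3: Smallness propagates.* The two-constants theorem (Ransford, 1995) states the following. If a function is holomorphic near a closed rectangle, has modulus at most one there, and has modulus at most $\epsilon$ on a boundary set of harmonic measure $\omega$ seen from $z$, then its modulus at $z$ is at most $\epsilon^\omega$.

Apply this to $e^{-Cs}D$ on a thin rectangle in $\Omega$ whose base contains $[t_1,t_2]$ in its interior. Seen from a fixed small disc inside the rectangle, harmonic measure has density bounded below on $[t_1,t_2]$. Hence $\log|D|\le Cs-c|\mathcal T|\log n$ on that disc. Hadamard's three-circles theorem, applied along finitely many fixed discs in $\Omega$, gives the same bound on the arc $\mathcal S\cap\{|t|=r_1\}$, with a smaller $c$.

On the straight sides of $\mathcal S$, we have $\mathrm{Re}\,t^p=0$. There also $\mathrm{Re}\,t^2=|t|^2\cos(\pi/p)$, and $\cos(\pi/p)<0$. By (19), one can choose $C_1>0$ such that

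$$D(t)\exp(C_1st^2+\Lambda t^p)$$

is bounded by $C$ on those sides, for every real $\Lambda$. Put $\Lambda=c|\mathcal T|\log n-C_2s$, with $C_2$ large. If $\Lambda\le0$, then (17) holds. Otherwise the displayed function is also bounded by $C$ on the arc. The maximum principle gives

$$|D(t)|\le Ce^{-\Lambda t^p},\qquad0\le t\le r_1.\tag{20}$$

*Step 4: The obstruction near zero.* Every $P_0(y)$ is positive, so (18) gives $\mathrm{KL}(P_t\Vert P_0)\le Ct^4$ for small real $t\ge0$. By Pinsker's inequality,

$$|\Phi(t)-\Phi(0)|\le C\sqrt s\,t^2.$$

On the other hand, $\Psi(t)=\Psi(0)+c_1t+O(t^2)$, where $c_1=a_1\sigma'(b_1)\int\max(\theta,0)\,d\nu\ne0$. Take $t=c_2/\sqrt s$ with $c_2$ small. Then $|D(2t)-D(t)|\ge c/\sqrt s$.

Comparison with (20) gives $\Lambda\le Cs^{p/2}\log(Cs)$. Since $p<2$, this is at most $Cs$. By the definition of $\Lambda$, (17) follows. ∎
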